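# Adaptivity Beats the Telescoping Product in Weighted Group Testing with Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—In weighted group testing, a query on a pool returns one of its elements with probability proportional to its weight. We consider pools that are intersections of $m$ filters, and ask for the fraction of the total weight that passes them all. This is the form taken by the reduction from counting to sampling when constraints are added one at a time. If every filter always retains a constant fraction of the remaining weight, the classical telescoping product gives a $(1\pm\varepsilon)$-estimate with $O(m^2/\varepsilon^2)$ queries. We prove that this is optimal among non-adaptive algorithms, up to logarithmic factors, and that $\tilde O(m^{3/2}/\varepsilon^2)$ adaptive queries suffice. No independence or decay of correlations is assumed. The main tool is a pinning lemma for constraints that can be imposed but not negated.**

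Keywords: Group testing, Conditional sampling, Approximate counting, Adaptivity

## I. Introduction

Acharya, Canonne and Kamath [1] introduced *weighted group testing*, a labelled form of conditional sampling [2, 3]. They estimate the total weight of a universe by descending through nested pools, measuring the ratio between consecutive pools, and multiplying the results. The same *telescoping product* underlies the reduction from approximate counting to sampling of Jerrum, Valiant and Vazirani [4].

In many uses of this reduction, the only available pools are those obtained by imposing some of $m$ given constraints, which we call *filters*. For example, Jerrum [5] counts the colorings of a graph by adding its edges one at a time. Whatever the order of the edges, each one preserves at least half of the colorings. There are then $m$ ratios to measure, each with $O(m/\varepsilon^2)$ samples [5, 6], for a total of $O(m^2/\varepsilon^2)$.

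The method looks wasteful. A sample shows which of the $m$ filters it passes, yet only one of these bits is used. We show that whether the other bits help depends on adaptivity. Suppose only that each filter, in any order, retains a constant fraction of the weight. Then:

- $\tilde O(m^{3/2}/\varepsilon^2)$ adaptive queries suffice (Theorem 2);
- non-adaptive algorithms need $\tilde\Omega(m^2/\varepsilon^2)$ queries (Theorem 6), so the telescoping product is nearly optimal among them.

*Relation with previous work:* When arbitrary subsets of an $n$-element universe may be queried, the mass estimator of Adar, Fischer and Levi [7] solves the problem of [1] with $O(\log\log n)+\mathrm{poly}(1/\varepsilon)$ queries. Restricted pools were studied by Ron and Tsur [8]. The closest result to ours is that of Adar [9]: estimating the mass of a point of $\{0,1\}^m$ takes $\Theta(m^2/\varepsilon^2)$ queries when coordinates must be fixed in a prescribed order. To our knowledge, neither a subquadratic upper bound nor a quadratic lower bound was known for filters that may be imposed in any order.

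Simulated annealing [10] needs only a near-linear number of samples, but it requires a sampler for softened constraints, which our model does not provide. The algorithms of [11] reduce the running time for spin systems by using the structure of those systems and of their marginal samplers. Our results concern the number of calls to a black box.

The pinning lemma of Montanari [12] and Raghavendra and Tan [13] says that revealing a few random coordinates weakens the correlations among the others. Anari, Gao and Rubinstein [14] use it to sample many coordinates at once. It relies on the revealed values being drawn from the distribution itself, which makes the marginals martingales. Here every filter must end up satisfied, so that property is lost. By Theorem 6, a random order cannot give a subquadratic algorithm.

We borrow several ingredients. Revealing only the ones of a sample resembles the negative-fields localization of Chen and Eldan [15]. Averaging the chain rule over random orders appears in [16, 17], and the unbiased estimator of a logarithm goes back to DeGroot [18]. The hard instances are built on Ruelle's Poisson form of the random energy model [19] and its invariance under random shifts [20]. We split that process by where its points are largest, in the spirit of [21].

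*Motivation:* Suppose one has a program that returns a uniformly random triangle-free subgraph of any input graph, and one wishes to count these subgraphs. Forbidding an edge is easy, since it can be removed from the input. Forcing an edge, or giving it a fractional weight, is a different sampling problem, which the program need not solve. Our algorithm counts with $\tilde O(m^{3/2}/\varepsilon^2)$ calls to the program as it stands. The same holds for every family of sets that is closed under taking subsets.

*Organization:* Sections II and III give the model and a basic estimator, and Section IV recalls the telescoping product. The adaptive algorithm is in Section V and its consequences are in Section VI. Section VII contains the lower bounds.

## II. Problem Statement

Let $U$ be a finite universe with weights $w_u\ge0$ of total $W>0$, and let $C_1,\dots,C_m\subseteq U$ be the filters, where $m\ge2$. For $S\subseteq[m]$, let $W_S$ be the weight of the pool $\bigcap_{j\in S}C_j$, with $W_\emptyset=W$. A query on $S$ returns:

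- an element $u$ of this pool, drawn independently with probability $w_u/W_S$;
- its weight $w_u$ and its *pattern* $y\in\{0,1\}^m$, where $y_j=1$ if and only if $u\in C_j$.

Queries are the only access to the weights and the filters. The instance is *$c$-mild* if
$$W_{S\cup\{j\}}\ge c\,W_S\qquad\text{for all } S\subseteq[m],\ j\in[m].$$
Throughout, $c\in(0,1)$ is a known constant, on which the $O(\cdot)$ notation may depend.

Given $\varepsilon\in(0,1]$ and a $c$-mild instance, the goal is to estimate
$$P=W_{[m]}/W$$
within a factor $1\pm\varepsilon$, with probability at least $2/3$. If either $W$ or $W_{[m]}$ is known, this gives the other. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer.

## III. Preliminaries

Let $\mu_S$ be the distribution of the pattern returned on query $S$. Write $p_S\in[c,1]^m$ for its mean and $\Sigma_S$ for its covariance matrix. Define
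$$\ell_S(j)=-\ln p_S(j)=\ln\frac{W_S}{W_{S\cup\{j\}}},$$
which is $0$ for $j\in S$. Vector norms are Euclidean and matrix norms are spectral. We use the Efron–Stein, Hoeffding and Pinsker inequalities and the chain rule for Kullback–Leibler (KL) divergence in their standard forms [22].

The following procedure estimates all of $\ell_S$ at once. Query $S$ until every coordinate has been equal to $1$ at least once. Let $G_j$ be the number of zeros seen in coordinate $j$ before its first $1$, and set $\hat\ell(j)=\sum_{s=1}^{G_j}1/s$. We call $\hat\ell$ a *log-estimate at $S$*.

**Lemma 1:** *A log-estimate at $S$ uses $O(\log m)$ queries in expectation. It satisfies $\mathbb E\hat\ell=\ell_S$ and $\mathbb E\hat\ell(j)^2\le 2/c^2$, and for every $v\in\mathbb R^m$,*
$$\operatorname{Var}\langle v,\hat\ell\rangle\le\frac4{c^2}\,\|\Sigma_S\|\,\|v\|^2 .$$

*Proof:* More than $s$ queries are needed with probability at most $m(1-c)^s$. Let $y^{(1)},y^{(2)},\dots$ be independent patterns from $\mu_S$, and put $z^{(s)}_j=\prod_{i\le s}(1-y^{(i)}_j)$. Then $\hat\ell=\sum_{s\ge1}z^{(s)}/s$, so
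$$\mathbb E\hat\ell(j)=\sum_{s\ge1}\frac{(1-p_S(j))^s}{s}=\ell_S(j).$$
Also $\mathbb E\hat\ell(j)^2\le\mathbb EG_j^2\le2/c^2$.

The quantity $\langle v,z^{(s)}\rangle$ is affine in each $y^{(i)}$, $i\le s$. Its coefficient vector has expected squared norm at most $(1-c)^{s-1}\|v\|^2$. By Efron–Stein,
$$\operatorname{Var}\langle v,z^{(s)}\rangle\le s(1-c)^{s-1}\|\Sigma_S\|\|v\|^2 .$$
The claim follows by summing standard deviations, since $\sum_{s\ge1}(1-c)^{(s-1)/2}\le2/c$. ∎

## IV. Warmup: the $O(m^2/\varepsilon^2)$-query telescoping product

For each $j$, query $\{1,\dots,j-1\}$ a total of $s$ times and record the fraction of answers that pass filter $j$. The product of these fractions has mean $P$ and second moment at most $P^2(1+\frac1{cs})^m$. By Chebyshev's inequality, $s=O(m/\varepsilon^2)$ suffices. This algorithm is non-adaptive.

If the filters were known to be independent, the sum of the coordinates of one log-estimate at $\emptyset$ would have mean $-\ln P$ and variance $O(m)$. Then $\tilde O(m/\varepsilon^2)$ queries would be enough. We next recover part of this saving for arbitrarily correlated filters.

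## V. An $\tilde O(m^{3/2}/\varepsilon^2)$-query algorithm

We impose the filters in blocks of about $k$, and estimate the log-ratio across a whole block with one log-estimate. If the filters of each block are only weakly correlated, this estimate has variance $\tilde O(k)$. The variances of all $\tilde O(m/k)$ blocks then add up to $\tilde O(m)$, and the total cost is $\tilde O(m^2/(k\varepsilon^2))$.

The difficulty is to find such blocks. From the current set $S$, we draw one pattern $Y$, called the *guide*. We then pick among the filters that the guide passes, taking filter $j$ with probability proportional to $p_S(j)$. The marginals are not martingales under this rule. However, we show that their expected displacement has a non-negative inner product with $p_S$. Hence $\|p_S\|^2$ grows in expectation, and its growth turns out to bound the correlations. Since $\|p_S\|^2\le m$, we can afford $k=\sqrt m$.

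**Theorem 2 (Main upper bound):** *For every $r\in[1,m]$, Algorithm 1 estimates $P$ within a factor $1\pm\varepsilon$ with probability at least $2/3$ on every $c$-mild instance, using*
$$O\!\left(\Big(mr+\frac{m^2}{r}\Big)\frac{\log^5m}{\varepsilon^2}\right)$$
*queries. For $r=\sqrt m$ this is $\tilde O(m^{3/2}/\varepsilon^2)$.*

The symbol $\bot$ denotes a rejected proposal. It is ignored in unions, and $\ell_S(\bot)=\hat\ell(\bot)=0$.

---

**Algorithm 1** GUIDED-BLOCK-ESTIMATION

Set $k=m/r$, $\;L=\lceil 2r\ln(20m)/c^2\rceil$, $\;K=\lceil(k+1)\ln(20L)\rceil$,
$V=\frac{4K}{c^2}\big(L(2+\ln K)+\frac{7k}{c}\big)$ and $R=\lceil1600V/\varepsilon^2\rceil$.

*Drawing a block from $S$:*

1. Query $S$, and let $Y$ be the pattern returned.
2. Draw $N\ge0$ with $\Pr[N=i]=\frac1{k+1}\big(\frac k{k+1}\big)^i$.
3. For $l=1,\dots,N$, pick $j\in[m]$ uniformly and query $S$ afresh, getting a pattern $y$. Set $J_l=j$ if $Y_j=y_j=1$, and $J_l=\bot$ otherwise.
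4. Set $S^+=S\cup\{J_1,\dots,J_N\}$.

*Probing this block* (the result is $X=0$ if $N=0$):

1. Pick $i\in\{0,\dots,N-1\}$ uniformly, then a uniform subset $I\subseteq[N]$ of size $i$.
2. Compute a fresh log-estimate $\hat\ell$ at $S\cup\{J_l:l\in I\}$.
3. Return $X=\frac N{N-i}\sum_{l\notin I}\hat\ell(J_l)$.

*Main procedure:*

1. Set $S_0=\emptyset$. For $b=1,\dots,L$, draw a block from $S_{b-1}$ and set $S_b=S_{b-1}^+$.
2. For each $b$, let $\bar X_b$ be the average of $R$ independent probes of block $b$.
3. Return $\exp(-\sum_b\bar X_b)$.

---

### A. A one-sided pinning lemma

For a block drawn from $S$, define the *gain* $\Gamma(S)=\mathbb E\|p_{S^+}\|^2-\|p_S\|^2$.

**Lemma 3:** *For every $S\subseteq[m]$,*
$$\mathbb E\|p_{S^+}-p_S\|^2\le\Gamma(S)\qquad\text{and}\qquad\|\Sigma_S\|\le r+\frac6c\,\Gamma(S).$$

*Proof:* Write $p=p_S$ and $\tau=1/r$. Let the proposals in the third step occur forever, at the times of a Poisson process of rate $m$. Given $Y$, the accepted copies of each filter $j$ then arrive as independent Poisson processes of rates $p(j)Y_j$.

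Let $S(t)$ consist of $S$ and the filters that have arrived by time $t$. Let $T$ be an independent exponential time of mean $\tau$. The number of proposals before $T$ is distributed as $N$, so $S(T)$ is distributed as $S^+$.

Let $\mathcal G_t$ be the history of the accepted arrivals up to time $t$, and put
$$p_t=p_{S(t)},\qquad q_t=\mathbb E[Y\mid\mathcal G_t].$$
Thus $q_t$ is a martingale with mean $p$, and given $\mathcal G_t$, filter $j$ arrives at rate $p(j)q_t(j)$. By Bayes' rule,
$$\Pr[Y=y\mid\mathcal G_t]=\mu_{S(t)}(y)\,e^{-t\langle p,y\rangle-\psi_t},\qquad \psi_t=\ln\sum_y\mu_{S(t)}(y)e^{-t\langle p,y\rangle}.$$

We evaluate $\mathbb E\psi_t$ in two ways. First, $\psi_0=0$, and between arrivals the derivative of $\psi_t$ is $-\langle p,q_t\rangle$. When $j$ arrives, $\mu_{S(t)}(y)$ is multiplied by $y_j/p_{t-}(j)$, so $\psi_t$ jumps by $\ln(q_{t-}(j)/p_{t-}(j))$. Therefore
$$\mathbb E\psi_t=\int_0^t\mathbb E\sum_jp(j)\Big(q_s(j)\ln\frac{q_s(j)}{p_s(j)}-q_s(j)\Big)\,ds,$$
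where the integrand is bounded because $p_s(j)\ge c$. For $x\in[0,1]$ and $x'\in(0,1]$, we have $x\ln(x/x')-x\ge-x'+(x-x')^2/2$. Since $p(j)\ge c$, this gives
$$\mathbb E\psi_t\ge\int_0^t\mathbb E\Big[\frac c2\|q_s-p_s\|^2-\langle p,p_s\rangle\Big]ds .$$

Second, Jensen's inequality gives
$$e^{-\psi_t}=\mathbb E[e^{t\langle p,Y\rangle}\mid\mathcal G_t]\ge e^{t\langle p,q_t\rangle},$$
so $\mathbb E\psi_t\le-t\|p\|^2$. Comparing the two bounds, for every $t\ge0$,
$$\int_0^t\mathbb E\Big[\frac c2\|q_s-p_s\|^2-\langle p,p_s-p\rangle\Big]ds\le0 .$$

For any bounded function $f$, we have $\mathbb E\int_0^Tf(s)\,ds=\tau\,\mathbb Ef(T)$. Averaging the last inequality over $t=T$ therefore gives $\mathbb E\langle p,p_T-p\rangle\ge\frac c2\mathbb E\|q_T-p_T\|^2$. It follows that
$$\Gamma(S)=2\,\mathbb E\langle p,p_T-p\rangle+\mathbb E\|p_T-p\|^2\ge c\,\mathbb E\|q_T-p_T\|^2+\mathbb E\|p_T-p\|^2 .$$
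This proves the first claim, and also shows that $\mathbb E\|q_T-p\|^2\le2\Gamma(S)/c$. The function $t\mapsto\mathbb E\|q_t-p\|^2$ is nondecreasing and $\Pr[T\ge\tau]=1/e$, so
$$\mathbb E\|q_\tau-p\|^2\le6\,\Gamma(S)/c. \tag{1}$$

For the second claim, fix a unit vector $v$ and write
$$\operatorname{Var}\langle v,Y\rangle=\mathbb E\operatorname{Var}\big(\langle v,Y\rangle\mid\mathcal G_\tau\big)+\mathbb E\langle v,q_\tau-p\rangle^2 .$$
The last term is bounded by (1). The first term is at most the mean squared error of any $\mathcal G_\tau$-measurable estimate of $\langle v,Y\rangle$. Take the estimate $\sum_jv_jn_j/(\tau p(j))$, where $n_j$ counts the arrivals of $j$ by time $\tau$. Given $Y$, it is unbiased and has variance $\sum_jv_j^2Y_j/(\tau p(j))$. The expectation of this variance is $1/\tau=r$. ∎

### B. Probing a block

Let $\sigma^2$ be the variance of a probe, conditioned on the block $(Y,N,J_1,\dots,J_N)$.

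**Lemma 4:** *Given a block drawn from $S$, a probe has mean $\ln(W_S/W_{S^+})$. Moreover,*
$$\mathbb E\big[\sigma^2\mathbf 1_{N\le K}\big]\le\frac{4K}{c^2}\Big(1+\ln K+\frac1r\,\mathbb E\big[\|\Sigma_{S^+}\|+\|p_{S^+}-p_S\|^2\big]\Big).$$

*Proof:* Impose $J_1,\dots,J_N$ in a uniformly random order. Whatever the order, the $N$ successive log-ratios add up to $\ln(W_S/W_{S^+})$. Given $i$, the mean of $X/N$ is the expected log-ratio at step $i+1$. Averaging over $i$ proves the first claim.

For the second, extend $J_1,J_2,\dots$ to an infinite sequence independent of $N$. Given $Y$, its terms are independent, and each equals $j$ with probability $\nu(j)=p_S(j)Y_j/m$. Note that $\|\nu\|^2\le1/m$. Put
$$S^{(i)}=S\cup\{J_1,\dots,J_i\},\qquad g_i=\mathbb E\big[\|\Sigma_{S^{(i)}}\|+\|p_{S^{(i)}}-p_S\|^2\big].$$
The number $N\langle\nu,\ell_S\rangle$ is determined by the block. Hence $\sigma^2$ is at most the conditional mean squared distance from $X$ to this number.

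Fix $N=n\ge1$ and $i<n$. By exchangeability, we may take $I=\{1,\dots,i\}$ when computing expectations. Condition on $Y$, on $J_1,\dots,J_i$ and on $\hat\ell$. Then $X/n$ is an average of $n-i$ independent variables, each with mean $\langle\nu,\hat\ell\rangle$ and second moment at most $\|\hat\ell\|^2/m$. By Lemma 1,
$$\mathbb E\big(X/n-\langle\nu,\ell_S\rangle\big)^2\le\frac2{c^2(n-i)}+\mathbb E\langle\nu,\hat\ell-\ell_S\rangle^2 .$$

Now condition only on $Y,J_1,\dots,J_i$. By Lemma 1, the variance of $\langle\nu,\hat\ell-\ell_S\rangle$ is at most $4\|\Sigma_{S^{(i)}}\|/(c^2m)$. Its squared mean is at most $\|p_{S^{(i)}}-p_S\|^2/(c^2m)$, since the logarithm is $(1/c)$-Lipschitz on $[c,1]$. Multiplying by $n^2$ and averaging over $i$, we get
$$\mathbb E[\sigma^2\mid N=n]\le\frac{4n}{c^2}\sum_{i<n}\Big(\frac1{n-i}+\frac{g_i}m\Big).$$
Summing over $n\le K$ yields
$$\mathbb E\big[\sigma^2\mathbf 1_{N\le K}\big]\le\frac{4K}{c^2}\Big(1+\ln K+\frac1m\sum_{i\ge0}\Pr[N>i]\,g_i\Big).$$
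The lemma follows because $\Pr[N>i]=k\Pr[N=i]$ and $S^+=S^{(N)}$. ∎

### C. Proof of Theorem 2

*Correctness:* Let $N_b$ and $\sigma_b^2$ refer to block $b$. We bound the probabilities of four bad events.

First, in the notation of Lemma 3, a block drawn from any set contains a given filter $j$ with probability
$$p(j)\cdot\frac{p(j)\tau}{1+p(j)\tau}\ge\frac{c^2}{2r}.$$
By the choice of $L$, we have $S_L\ne[m]$ with probability at most $1/20$.

Second, by the choice of $K$, some $N_b$ exceeds $K$ with probability at most $1/20$.

Third, imagine drawing one more block, leading to $S_{L+1}$. The gains are non-negative and telescope:
$$\sum_{b=0}^L\mathbb E\,\Gamma(S_b)=\mathbb E\|p_{S_{L+1}}\|^2-\|p_\emptyset\|^2\le m .$$
Lemma 3 then gives
$$\sum_{b=1}^L\mathbb E\big[\|\Sigma_{S_b}\|+\|p_{S_b}-p_{S_{b-1}}\|^2\big]\le Lr+\frac{7m}c .$$
By Lemma 4, $\sum_b\sigma_b^2\mathbf 1_{N_b\le K}$ has expectation at most $V$. It therefore exceeds $20V$ with probability at most $1/20$.

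Finally, fix blocks for which none of these events occurs. Then $\sum_b\bar X_b$ has mean $-\ln P$ and variance at most $20V/R\le\varepsilon^2/80$. It deviates from its mean by more than $\varepsilon/2$ with probability at most $1/20$. Otherwise the output lies in $[(1-\varepsilon)P,(1+\varepsilon)P]$.

*Query complexity:* Drawing the blocks takes $L(k+1)=O(m\log m)$ queries in expectation. We have $L=O(r\log m)$ and $K=O(k\log m)$, so $V=O((m+k^2)\log^3m)$. The probes take $O(LR\log m)$ queries in expectation, which is the stated bound. Stopping at $20$ times the bound on the expected total makes it a worst-case bound. The overall failure probability is then at most $1/4$. ∎

## VI. Rounds of adaptivity and applications

All the queries that draw one block can be made together. So can all the probes, if each log-estimate is allotted $O(\log(m/\varepsilon))$ queries in advance. Thus, for $r\le\sqrt m$, Theorem 2 uses $O(r\log m)$ rounds and $\tilde O(m^2/(r\varepsilon^2))$ queries, where $\tilde O$ now also hides a factor $\log(1/\varepsilon)$. Taking the median of $O(\log(1/\eta))$ runs reduces the failure probability to $\eta$.

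The algorithm reads only patterns, so it applies whenever these can be simulated.

**Corollary 5:** *Each of the following can be estimated within a factor $1\pm\varepsilon$, with probability at least $2/3$, from $\tilde O(m^{3/2}/\varepsilon^2)$ samples.*

(a) *The size of a nonempty family $\mathcal H\subseteq2^{[m]}$ closed under taking subsets, given uniform samples from $\mathcal H\cap2^{A}$ for sets $A$ of our choice.*

(b) *The number of proper colorings of a graph with $m$ edges, with more colors than its maximum degree, given uniform proper colorings of its subgraphs.*

(c) *The mass of any prescribed point $x\in\{0,1\}^m$, given subcube conditional samples, provided each unfixed coordinate takes each value with probability at least $c$ in every subcube.*

(d) *The marginal likelihood $\mathbb E_{\theta\sim\pi}\prod_{j\le m}f_j(\theta)$, for known functions $f_j$ with values in $[c,1]$, given samples from the posteriors proportional to $\pi\prod_{j\in S}f_j$.*

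*Proof:* In (a), filter $j$ keeps the sets that avoid $j$, and $W_{[m]}=1$. Deleting $j$ injects the rejected sets into the kept ones, so the instance is $\frac12$-mild.

In (b), $U$ is the set of all color assignments and the filters are the edges. Given a coloring that violates the new edge $uv$, recolor $u$ with the first color absent from its neighborhood. This map is injective, so the instance is again $\frac12$-mild.

In (c), filter $j$ keeps the points that agree with $x$ in coordinate $j$.

In (d), given a sample $\theta$ for the set $S$, put $y_j=1$ for $j\in S$. For $j\notin S$, put $y_j=1$ independently with probability $f_j(\theta)$. ∎

## VII. Lower bounds and discussion

Our lower bounds hold with all weights equal to $1$. We describe an instance by a distribution $\mu$ on patterns with $\mu(1^m)\ge e^{-m}$. The universe consists of $n$ elements whose patterns are drawn independently from $\mu$.

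As $n\to\infty$, the empirical distribution converges to $\mu$, uniformly over such $\mu$. With probability tending to $1$ no element is returned twice, and by symmetry the names of the elements carry no information. By taking $n$ large, we may therefore assume that a query on $S$ returns only a pattern from $\mu_S$, and that $P=\mu(1^m)$. If $\mu$ is $\frac1e$-mild, the finite instance is $\frac13$-mild with probability tending to $1$.

### A. Non-adaptive lower bound

For $\zeta\in(0,1)$, define a random $\mu$ as follows.

- Let the *atoms* $(g,z)$ be the points of a Poisson process on $\mathbb R\times\{0,1\}^m$, with intensity $\zeta e^{-\zeta g}\,dg$ times the uniform distribution. Almost surely $\sum e^g<\infty$.
- To draw a pattern, pick an atom with probability proportional to $e^g$. Then set each $y_j=1$ independently with probability $e^{-z_j}$.

This instance is $\frac1e$-mild. Put $z(S)=\sum_{j\in S}z_j$, and
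$$\kappa=-\frac1\zeta\ln\frac{1+e^{-\zeta}}2=\frac12-\frac\zeta8+O(\zeta^3),\qquad\beta=\frac1{1+e^\zeta}=\frac12-\frac\zeta4+O(\zeta^3).$$
The *score* of an atom at $S$ is $x_S=g-z(S)+\kappa|S|$. A query on $S$ picks an atom with probability proportional to $e^{x_S}$, and uses only its bits $z_j$ with $j\notin S$. Writing $\Xi_S=\sum e^{x_S}$, we have
$$P=e^{-\kappa m}\,\Xi_{[m]}/\Xi_\emptyset. \tag{2}$$

A change of variables shows that, for fixed $S$, the pairs $(x_S,z)$ form a Poisson process with intensity
$$\zeta e^{-\zeta x}\,dx\times\pi_S. \tag{3}$$
Under $\pi_S$ the bits $z_j$ are independent, with mean $\beta$ for $j\in S$ and mean $\frac12$ otherwise.

So the bits that a query uses have a law that does not depend on $\zeta$. Yet changing $\zeta$ by about $\varepsilon/m$ changes $\kappa m$ by about $\varepsilon$. The work in the proof is to control queries that are close enough to share atoms.

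**Theorem 6:** *For all sufficiently large $m$ and all $2^{-m^{1/4}}\le\varepsilon\le1/2$, any non-adaptive algorithm for $\frac13$-mild instances makes at least*
$$\frac{m^2}{\varepsilon^2\ln^9(m/\varepsilon)}$$
*queries.*

*Proof:* Let $\Lambda=\ln(m/\varepsilon)$, so that $\Lambda\le m^{1/4}$ for large $m$. Suppose an algorithm makes fewer queries. Fix its random choices and add queries on $\emptyset$ and $[m]$. This gives a list $T_1,\dots,T_Q$ with $Q\le e^{2\Lambda}/\Lambda^9+2$. All asymptotic estimates below are as $m\to\infty$, uniformly in $\varepsilon$ and in this list.

Set
$$\delta=\frac{50\varepsilon}m,\qquad\zeta_0=\frac1{10\Lambda},\qquad\zeta_1=\zeta_0+\delta,\qquad H=\frac{\ln(4\Lambda)}{\zeta_0},\qquad D=\lceil2\cdot10^5\Lambda^3\rceil .$$
We compare $\zeta=\zeta_0$ with $\zeta=\zeta_1$, and write $\kappa_0,\kappa_1,\beta_0,\beta_1$ accordingly. Since $d\kappa/d\zeta=-\frac18+O(\zeta^2)$,
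$$6\varepsilon\le(\kappa_0-\kappa_1)m\le7\varepsilon. \tag{4}$$
Also $\delta D=o(\varepsilon)$ and $10\Lambda\le H\le15\Lambda^2$.

*Assigning atoms to queries:* Define
$$d_{ii'}(z)=\sum_{j\in T_i\setminus T_{i'}}(z_j-\kappa_0)-\sum_{j\in T_{i'}\setminus T_i}(z_j-\kappa_0),\qquad\gamma_{ii'}=e^{(\kappa-\kappa_0)(|T_{i'}|-|T_i|)} .$$
An atom with score $x$ at $T_i$ contributes $\gamma_{ii'}e^{x+d_{ii'}(z)}$ to $\Xi_{T_{i'}}$. By (4), $\gamma_{ii'}\le e^4$.

Say that $i'$ *beats* $i$ at $z$ if $d_{ii'}(z)>0$, or if $d_{ii'}(z)=0$ and $i'<i$. Every $z$ has exactly one unbeaten index, namely the first maximizer of $\kappa_0|T_i|-z(T_i)$. We may therefore generate the atoms as follows. Independently for each $i$, draw *candidates* $(x,z)$ from the process (3) with $S=T_i$, and keep those at which no index beats $i$. We call $i$ the *home* of these candidates.

*Truncation:* Call $i$ and $i'$ *near* if $|T_i\triangle T_{i'}|\le D$, and *far* otherwise. Call a candidate *active* if $-2H\le x\le30\Lambda^2$. Each home has at most $e^{2\zeta H}\le17\Lambda^2$ active candidates in expectation. For either value of $\zeta$, the following hold with probability $1-o(1)$.

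1. Every $\Xi_{T_i}$ is at least $e^{-H}$. Indeed, by (3), no score at $T_i$ reaches $-H$ with probability at most $e^{-4\Lambda}$.
2. No candidate has $x>30\Lambda^2$, since the expected number of these is at most $Qe^{-3\Lambda}$. At most $e^{3\Lambda}$ candidates are active.
3. The kept candidates with $x<-2H$ contribute at most $e^{3\Lambda-2H}$ to each $\Xi_{T_{i'}}$. Each contributes at most $e^{x+4}$, and the expected sum of $e^x$ over all candidates with $x<-2H$ is at most $17\Lambda^2Qe^{-2H}$.
4. Every active candidate, with home $i$, has $d_{ii'}(z)\le-1000\Lambda^2$ for all $i'$ far from $i$.

For the last item, note that $d_{ii'}(z)$ is a sum of $s>D$ independent terms. Each has range $1$ and mean at most $-\zeta_0/10$. By Hoeffding's inequality, the sum exceeds $-s\zeta_0/20$ with probability at most $e^{-s\zeta_0^2/200}\le e^{-10\Lambda}$. Moreover $s\zeta_0/20\ge1000\Lambda^2$, and there are at most $17\Lambda^2Q^2$ such pairs in expectation.

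Define the *truncated experiment* by using only active candidates and ignoring far pairs, both when deciding which candidates to keep and when answering queries. Let $A$ be the ratio $\Xi_{[m]}/\Xi_\emptyset$ computed in this experiment, with every $\gamma_{ii'}$ replaced by $1$. If some query has no contributing candidate, use fixed default outputs.

On the events above, truncation keeps the same active candidates. It removes at most a fraction $2e^{3\Lambda-H}\le2e^{-7\Lambda}$ of each $\Xi_{T_i}$. For near pairs, $\gamma_{ii'}=1\pm O(\delta D)$. Using (2), we can therefore couple the two experiments so that, with probability $1-o(1)$, all $Q$ answers agree and
$$\ln P=\ln A-\kappa m+o(\varepsilon). \tag{5}$$

*Indistinguishability:* We show that, in the truncated experiment, the joint law of the answers and $A$ barely depends on $\zeta$. We generate them by revealing random variables one at a time, and add up the KL divergences.

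First reveal the homes and the values $x$ of the active candidates. The two Poisson intensities have total mass $O(Q\Lambda^2)$ and log-ratio $O(\delta\Lambda^2)=o(1)$. This step has divergence $O(Q\Lambda^6\delta^2)$.

For a candidate with home $i$ and for $j\in T_i$, write $z_j=\bar z_jb_j$ with independent bits
$$\bar z_j\sim\mathrm{Ber}(\bar\beta),\qquad b_j\sim\mathrm{Ber}(\beta/\bar\beta),\qquad\text{where }\bar\beta=\frac{\beta_0}{1-1/(4D)} .$$
Reveal all the $\bar z_j$, and all the $z_j$ with $j\notin T_i$. Their law does not depend on $\zeta$.

The *coins* $b_j$ are read only when needed. A coin is $0$ with probability $\frac1{4D}$ under $\zeta_0$, and with probability $\frac1{4D}+O(\delta)\le\frac1{2D}$ under $\zeta_1$. Reading one coin thus has divergence $O(\delta^2D)$.

The *current vector* of a candidate is $z$ with its unread coins set to $1$. Since $d_{ii'}$ is nondecreasing in the coins, its current value is at least its true value. To *inspect* a candidate at an index $i'$ near its home $i$ is to read its unread coins in $T_i\setminus T_{i'}$. An inspection has three properties:

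- It reads at most $D$ coins, so it has divergence $O(\delta^2D^2)$.
- It determines $d_{ii'}(z)$ and all the bits $z_j$ with $j\notin T_{i'}$.
- Given the past, it leaves the current vector unchanged with probability at least $\frac12$.

We now run the truncated experiment in three stages.

*Deciding which candidates to keep.* While some near $i'$ beats $i$ at the candidate's current vector, inspect the candidate at $i'$. If $i'$ still beats $i$, discard the candidate and stop. If no near index beats $i$ at the current vector, then none does at the true vector, and we keep the candidate. This takes at most two inspections per candidate in expectation.

*Computing $A$.* Inspect each kept candidate at the indices of $\emptyset$ and $[m]$, whenever these are near its home. This takes at most two inspections per candidate.

*Answering query $i'$.* Among the kept candidates with a near home, propose one with probability proportional to $e^{x+d}$, where $d$ is its current value of $d_{ii'}$. Inspect it at $i'$. Accept it if two independent trials both succeed, with probabilities $e^{d_{ii'}(z)-d}$ and $\gamma_{ii'}/2$. Otherwise repeat.

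Given all the coins and the past, each attempt outputs a candidate with probability proportional to $\gamma_{ii'}e^{x+d_{ii'}(z)}$, as required. The pattern is then drawn using bits that are already revealed. Given what has been revealed, an attempt succeeds with probability at least $\frac16$. Once the inspection is done, only the second trial depends on $\zeta$, and it has divergence $O(\delta^2D^2)$.

In expectation there are $O(Q\Lambda^2)$ inspections and trials in all. By the chain rule, the total divergence is
$$O(Q\Lambda^6\delta^2+Q\Lambda^2\delta^2D^2)=O(Q\Lambda^8e^{-2\Lambda})=O(1/\Lambda).$$
By Pinsker's inequality, the two joint laws of the answers and $A$ are at total variation distance $o(1)$.

*Conclusion:* This bound is uniform in the algorithm's random choices. It therefore holds for the pair $(\hat P,A)$, where $\hat P$ is the algorithm's output in the truncated experiment.

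A correct output has $|\ln\hat P-\ln P|\le2\varepsilon$. So by (5), for $a\in\{0,1\}$, the event
$$|\ln\hat P-\ln A+\kappa_am|\le2.5\,\varepsilon$$
has probability at least $2/3-o(1)$ under $\zeta_a$. By (4) these two events are disjoint, which contradicts the bound on the total variation distance. ∎

### B. Adaptive lower bounds

The following simple bounds show how much room is left, and why Theorem 2 needs mildness in more than one order.

**Theorem 7:** *Let $\varepsilon\le1/2$ and $m\ge10$. Any algorithm for $\frac13$-mild instances makes $\Omega(m/\varepsilon^2)$ queries. If we are promised only that $W_{\{1,\dots,j\}}\ge\frac13W_{\{1,\dots,j-1\}}$ for every $j$, then $\Omega(m^2/\varepsilon^2)$ queries are necessary.*

*Proof:* Let the pattern consist of independent bits, all of mean $\frac12$ or all of mean $\frac12e^{5\varepsilon/m}$. The two values of $P$ differ by a factor $e^{5\varepsilon}$, so a correct algorithm distinguishes the two cases. Each bit has divergence $O(\varepsilon^2/m^2)$, and a query reveals at most $m$ bits. The chain rule gives the first claim.

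For the second claim, replace $y_j$ by $y_1y_2\cdots y_j$. A query on $S$ is now answered by reading the original bits after position $\max S$ (from the start if $S=\emptyset$) up to the first zero. This is $O(1)$ bits in expectation. ∎

## VIII. Conclusion

When mild constraints can be imposed in any order, the telescoping product is a nearly optimal non-adaptive reduction from counting to sampling, and adaptivity improves on it by a polynomial factor. We have not determined the adaptive complexity, which lies between $\Omega(m/\varepsilon^2)$ and $\tilde O(m^{3/2}/\varepsilon^2)$. We also do not know whether a constant number of rounds suffices for a subquadratic bound.
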